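# The Expressive Power of Disjunctive Datalog without Negation

Claude

*Autonomous unpublished manuscript*

Disjunctive datalog with negation expresses, under brave reasoning, exactly the database queries in $\Sigma_2^P$. Its positive fragment, which has no negation, built-in predicates or weak constraints, already expresses $\Sigma_2^P$-complete queries. This paper determines which Boolean queries the constant-free programs of that fragment express.

We prove that a query is expressible if and only if every yes-instance has a local coloring test, recognizable in $\Sigma_2^P$, that separates it from all no-instances mapping onto it. Expressible queries therefore lift along a class of maps that we call Ramsey covers. This closure property characterizes them within $\Sigma_2^P$ if NP = co-NP, and only if the Polynomial Hierarchy collapses.

We then construct Ramsey covers that are locally tree-like and derive lower bounds that need no complexity assumption. No positive program expresses the clique problem, even in a formulation preserved under homomorphisms. Every positive program for a conjunctive query whose core has treewidth $w\ge1$ applies $\Omega(n^{w+1})$ ground rules on some $n$-element databases, a bound that plain datalog attains. Finally, head cycles strictly increase the power of positive programs, already on polynomial-time queries.

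## 1. INTRODUCTION

Disjunctive Logic Programming began as a language without negation. Minker [1982] allowed disjunctions of atoms in rule heads and took the minimal models as the meaning of a program. With negation added, the language captures $\Sigma_2^P$ under brave reasoning [Eiter et al. 1997], and in this form it is the kernel of the DLV system [Leone et al. 2006].

The complexity analysis of Leone et al. [2006, Section 4.5] shows that brave reasoning is $\Sigma_2^P$-complete before any negation is added. Their program for Strategic Companies [Cadoli et al. 1997] reaches this level with two positive rules, and they remark that disjunction appears to be harder than negation. For knowledge representation, the natural question is how far disjunction can *replace* negation. Complexity does not answer it, since a language may express a complete problem and miss very simple ones.

Earlier work on the expressiveness of positive programs mostly concerns cautious reasoning. There minimality plays no role, and the language corresponds to the complement of monotone SNP [Feder and Vardi 1998]; see [Bienvenu et al. 2014; Kaminski et al. 2014] for its fragments and its relation to datalog. Feder and Vardi [2003] proved that, in this setting, inequality and negated input atoms are never needed for queries preserved under homomorphisms. With negation, disjunctive and normal programs are equally expressive on finite structures just if NP = co-NP [Zhang and Zhang 2013]. We know of no characterization for brave reasoning over positive programs.

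The difficulty is the following. Capturing theorems in the style of Fagin [1974] begin by guessing a linear order. A positive program can only guess a preorder, because it cannot force two tied elements to be equal. It thus computes on a homomorphic image of its input, and the problem is to determine what it can verify about the map onto that image.

Our results concern Boolean queries and constant-free programs without built-ins or weak constraints, unless stated otherwise.

(1) We characterize the brave queries of positive programs by local coloring tests (Theorem 4.2).

(2) We show that these queries lift along *Ramsey covers*, and we identify a complexity hypothesis equivalent to the converse for $\Sigma_2^P$ queries (Theorem 4.7). It follows from NP = co-NP and implies $\Sigma_2^P=\Pi_2^P$.

(3) We construct locally tree-like Ramsey covers of every database (Theorem 5.2). It follows that the clique problem is inexpressible, so the theorem of Feder and Vardi fails for brave reasoning (Theorem 5.3).

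(4) We prove that, for conjunctive queries, no positive program has asymptotically fewer applicable ground rules in the worst case than a tree decomposition gives (Theorem 5.5). This extends to disjunctive programs the link between treewidth and the number of variables in datalog [Dalmau et al. 2002].

(5) We separate positive programs from head-cycle free positive programs by a polynomial-time query (Theorem 5.7).

Section 2 fixes the notions, and Section 3 develops the programming technique. Section 4 proves the characterization and Section 5 the lower bounds.

## 2. PRELIMINARIES

### 2.1 Programs and Queries

A *database* is a finite nonempty structure over a fixed relational schema $\sigma$ of *input predicates*, each of positive arity. We identify it with its set of facts, including a fact $dom(a)$ for each element $a$. The number of elements of $A$ is $|A|$, and $A[X]$ is the substructure induced on $X$. We write $A\to B$ if there is a homomorphism from $A$ to $B$. A *query* is an isomorphism-closed class of databases. A database given to a Turing machine has universe $\{1,\dots,n\}$.

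A *positive program* $\mathcal P$ is a finite set of safe, constant-free rules

$$a_1\vee\dots\vee a_n \leftarrow b_1,\dots,b_m \qquad (n,m\ge0),$$

where the $a_i$ and $b_j$ are atoms. Neither input predicates nor $dom$ occur in heads; the other predicates are called *derived*. Rules with $n=0$ are *constraints*. This is the fragment DLV[v] of Leone et al. [2006], without built-ins.

By a *model* of $\mathcal P\cup A$ we mean a Herbrand model whose input facts are exactly those of $A$. The *answer sets* are the minimal models. The program *expresses* the query consisting of all $A$ for which a designated nullary atom $q$ belongs to some answer set of $\mathcal P\cup A$. A query is *expressible* if some positive program expresses it.

A ground rule is *applicable* in an answer set if its body is true there. The *width* of $\mathcal P$ is the largest number of distinct constants in a ground rule that is applicable in some answer set over some database. It is at most the number of variables per rule.

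LEMMA 2.1. *Let $h:A\to B$ be a homomorphism and $M$ a model of $\mathcal P\cup B$. Let $M^h$ consist of $A$ and all derived atoms $a$ over $A$ with $h(a)\in M$. Then $M^h$ contains an answer set of $\mathcal P\cup A$.*

PROOF. If the body of a ground rule holds in $M^h$, then its image holds in $M$. So the image of some head atom is in $M$, and that atom is in $M^h$. Hence $M^h$ is a model, and it contains a minimal one. □

### 2.2 Covers and Tests

A *cover* is a surjective homomorphism $h:A\to B$. A *section* of $h$ on $X\subseteq B$ is a homomorphism $s:B[X]\to A$ with $h(s(b))=b$ for all $b\in X$. The empty map is the section on $\emptyset$. A cover with a section on all of $B$ is a *retraction*. A query $Q$ *lifts along* $h$ if $B\in Q$ implies $A\in Q$.

Fix $k,c\ge1$, and write $[c]=\{1,\dots,c\}$. A *coloring* $\chi$ of $h$ gives a color in $[c]$ to every section on at most $k$ elements. The *pattern* of such a section $s$ on $X$ is the pair $(X,\pi)$, where $\pi(Y)=\chi(s|_Y)$ for $Y\subseteq X$.

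DEFINITION 2.2. A *$(k,c)$-test* on $B$ is a set $\tau$ of pairs $(X,\pi)$ with $X\subseteq B$, $|X|\le k$ and $\pi:2^X\to[c]$. A cover of $B$ *passes* $\tau$ if it has a coloring all of whose patterns lie in $\tau$. The database $B$ passes $\tau$ if its identity map does.

For fixed $k$ and $c$, tests have polynomial size and passing a test is in NP.

DEFINITION 2.3. A cover $h:A\to B$ is *$(k,c)$-Ramsey* if $B$ passes every $(k,c)$-test that $h$ passes.

Taking for $\tau$ the set of patterns of a given coloring yields an equivalent form:

(R) For every coloring $\chi$ of $h$ there is a coloring $\psi$ of the subsets of $B$ of size at most $k$ such that each such subset $X$ has a section $s_X$ with $\chi(s_X|_Y)=\psi(Y)$ for all $Y\subseteq X$.

Every retraction is Ramsey: put $\psi(Y)=\chi(s|_Y)$ for a section $s$ on $B$.

EXAMPLE 2.4. Wind the undirected 6-cycle twice around the triangle. Consider the $(2,2)$-test that requires the two ends of each edge to have different colors. The cover passes it and the triangle does not, so this cover is not $(2,2)$-Ramsey.

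## 3. KNOWLEDGE REPRESENTATION WITHOUT NEGATION

### 3.1 A Guess and Check Scheme

Let $\mathcal G$ be a finite set of new predicates, each $R\in\mathcal G$ having a companion $\overline R$. An *expansion* of a database interprets each $R$ arbitrarily and $\overline R$ as its complement. The next lemma uses the saturation technique of Eiter and Gottlob [1995].

LEMMA 3.1. *Let $\Delta$ be a set of constraints over the expanded schema. Let $\mathcal C$ be a constraint-free positive program with that input schema and a nullary predicate $good$. Then the following query is expressible: some expansion $E$ of $A$ satisfies $\Delta$, and $good$ holds in all models of $\mathcal C\cup E$.*

PROOF. Write $dom(\bar X)$ for the conjunction of the atoms $dom(X_i)$. Add to $\mathcal C$ the rules

$$\begin{array}{ll}
R(\bar X)\vee\overline R(\bar X)\leftarrow dom(\bar X) & \text{for } R\in\mathcal G,\\
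bad\leftarrow \beta & \text{for each constraint } \leftarrow\beta \text{ in }\Delta,\\
p(\bar X)\leftarrow good,\ dom(\bar X) & \text{for each derived predicate } p \text{ of }\mathcal C,\\
ok\vee bad,\qquad q\leftarrow ok,\ good.&
\end{array}$$

Let $M$ be an answer set containing $q$. By minimality, $M$ contains exactly one of $R(\bar a)$ and $\overline R(\bar a)$, so it defines an expansion $E$. It contains $ok$ and $good$, or else $q$ could be dropped. It does not contain $bad$, or else $ok$ could be dropped. Thus $E$ satisfies $\Delta$, and $M$ contains all derived atoms of $\mathcal C$. A model of $\mathcal C\cup E$ without $good$ could be substituted for these atoms, giving a smaller model. So there is none.

Conversely, let $E$ be as stated. Add to it $ok$, $q$ and all derived atoms of $\mathcal C$. This is a model. Any model inside it contains $E$ and $ok$, hence $good$, and hence all the remaining atoms. □

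### 3.2 Computing on a Quotient

LEMMA 3.2. *Fix $k$ and $c$. Let $V\in\Sigma_2^P$ be a set of pairs $(B,w)$, where $w$ is a string of length polynomial in $|B|$. Let $W\in\mathrm{NP}$ be a set of triples $(B,w,\tau)$, where $\tau$ is a $(k,c)$-test on $B$. Then the following query is expressible: there are $(B,w)\in V$ and a cover $h:A\to B$ that passes no $\tau$ with $(B,w,\tau)\in W$.*

PROOF. Write $(B,w)\in V$ as $\exists y\forall z\,D(B,w,y,z)$, with $D$ decidable in polynomial time and $y,z$ polynomially bounded. Over an ordered set of size $n$, strings of polynomial length are coded by $d$ relations of arity $d$, for a suitable constant $d$. We apply Lemma 3.1.

*Guessing part.* We guess binary relations $\preceq$ and $succ$, unary relations $first$ and $last$, a relation $\widehat R$ for each $R\in\sigma$, and relations coding $w$ and $y$. Write $a\approx b$ for "$a\preceq b$ and $b\preceq a$", and $a\prec b$ for the failure of $b\preceq a$. The constraints $\Delta$ state:

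(i) $\preceq$ is total and transitive, and all guessed relations are invariant under $\approx$;

(ii) $succ(a,b)$ implies that $a\prec b$ with no element strictly between, and elements in $first$ (in $last$) are $\preceq$-least ($\preceq$-greatest);

(iii) $R\subseteq\widehat R$ for each $R\in\sigma$.

Each violation is a conjunction of input atoms, guessed atoms and companion atoms, as required.

A datalog program $\mathcal C_0$ derives $good_0$ if a $succ$-path leads from $first$ to $last$. Suppose that it does and that $\Delta$ holds. Then the $\approx$-classes with the relations $\widehat R$ form an ordered database $B$, and the quotient map $h$ is a cover. The relations $succ$, $first$ and $last$ are the preimages of the successor relation and endpoints of $B$. Every cover of an ordered database, with any $w$ and $y$, arises in this way.

*Polynomial-time computation on $B$.* Given successor, endpoints and the complements of its input relations, datalog defines every polynomial-time property of ordered structures [Papadimitriou 1985; Dantsin et al. 2001]. Take such a program, and add rules closing each derived predicate under $\approx$. Run on the preimages of relations on $B$, it derives exactly the preimages of what the original program derives on $B$. Indeed, $h$ maps derivations to derivations. Conversely, a derivation on $B$ is copied on a set of class representatives and then spread by the closure rules.

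*Universal choice.* For a new predicate $U$ and a goal atom $good_j$, consider the rules

$$U(\bar X)\vee\overline U(\bar X)\leftarrow dom(\bar X),\qquad good_j\leftarrow U(\bar X),\ \overline U(\bar Y),\ \bar X\approx\bar Y .$$

Their models without $good_j$ are exactly those in which $U$ is the preimage of a relation on $B$ and $\overline U$ is its complement.

*Checking $V$.* The program $\mathcal C_1$ chooses $z$ in this manner and derives $good_1$ if $D(B,w,y,z)$ holds. It entails $good_1$ if and only if $\forall z\,D(B,w,y,z)$.

*Checking the tests.* The program $\mathcal C_2$ likewise chooses a test $\tau$ and a string $u$. It derives $good_2$ unless $u$ is a certificate for $(B,w,\tau)\in W$. The test is coded by $j$-ary predicates $T_{j,\pi}$, for $0\le j\le k$ and $\pi:2^{[j]}\to[c]$, where a subset of $B$ is listed in increasing order.

Sections on $j$ elements correspond to the tuples $\bar a$ such that $a_1\prec\dots\prec a_j$ and, for each $R\in\sigma$ and each tuple $\bar e$ of entries of $\bar a$, either $\overline{\widehat R}(\bar e)$ or $R(\bar e)$ holds. This condition is positive and quantifier-free, so datalog rules define it as a predicate $sec_j$. We add, for all $j$ and $\pi$,

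$$col_{j,1}(\bar X)\vee\dots\vee col_{j,c}(\bar X)\leftarrow dom(\bar X),$$

$$good_2\leftarrow sec_j(\bar X),\ \overline{T}_{j,\pi}(\bar X),\ \bigwedge_{I\subseteq[j]}col_{|I|,\pi(I)}(\bar X_I),$$

where $\bar X_I$ is the subtuple indexed by $I$. A model without $good_2$ yields a test $\tau$ with $(B,w,\tau)\in W$. Keeping one color per tuple, it also yields a coloring by which $h$ passes $\tau$. Conversely, such a test, certificate and coloring give a model without $good_2$, by taking the least model of the datalog rules.

Let $\mathcal C$ consist of $\mathcal C_0$, $\mathcal C_1$, $\mathcal C_2$ and $good\leftarrow good_0,good_1,good_2$. The three parts have no constraints and share no derived predicates. So $\mathcal C$ entails $good$ exactly when each part entails its own goal. □

## 4. THE EXPRESSIVE POWER OF POSITIVE PROGRAMS

### 4.1 The Characterization

We first show that a single test captures what an answer set says about the covers of its database.

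LEMMA 4.1. *Let $\mathcal P$ have width at most $k$ and express $Q$. There is a constant $c$ with the following property. From a database $B$ and an answer set $M\ni q$ of $\mathcal P\cup B$, one can compute in polynomial time a $(k,c)$-test $\tau_M$ such that*

(a) *$B$ does not pass $\tau_M$;*

(b) *every cover $h:A\to B$ with $A\notin Q$ passes $\tau_M$.*

PROOF. For $|X|\le k$, only boundedly many derived atoms have exactly $X$ as their set of constants. Choose $c$ so that a color can code any set of these atoms. A pair $(X,\pi)$ then codes a set $\Lambda$ of derived atoms over $X$, namely the union of the sets coded by $\pi(Y)$ for $Y\subseteq X$. Put $(X,\pi)$ into $\tau_M$ if $\Lambda\subseteq M\setminus\{q\}$ and $\Lambda\cup B$ satisfies every ground rule whose constants lie in $X$.

(a) Suppose that $B$ passes the test. Let $N$ consist of $B$ and all atoms coded by the coloring. Then $N\subseteq M\setminus\{q\}$. A ground rule whose body holds in $N$ is applicable in $M$. It therefore has at most $k$ constants, and the test ensures that $N$ satisfies it. So $N$ is a model, contradicting the minimality of $M$.

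(b) By Lemma 2.1 there is an answer set $N\subseteq M^h$ of $\mathcal P\cup A$, and $q\notin N$ because $A\notin Q$. Color a section $s$ on $X$ by the set of derived atoms $a$ with constant set $X$ and $s(a)\in N$. The pattern of $s$ codes the set $\Lambda$ of all derived atoms $a$ over $X$ with $s(a)\in N$. Since $a=h(s(a))$, we have $\Lambda\subseteq M\setminus\{q\}$. If the body of a ground rule over $X$ holds in $\Lambda\cup B$, then its image under $s$ holds in $N$. Hence some head atom is in $\Lambda$. □

THEOREM 4.2. *A query $Q$ is expressible if and only if there are $k$, $c$ and a set $\mathcal T\in\Sigma_2^P$ of pairs $(B,\tau)$, with $\tau$ a $(k,c)$-test on $B$, such that*

(1) *every $B\in Q$ occurs in some pair of $\mathcal T$;*

(2) *if $(B,\tau)\in\mathcal T$, then $B$ does not pass $\tau$, while every cover $A\to B$ with $A\notin Q$ does.*

PROOF. *Only if.* Let $\mathcal T$ consist of the pairs $(B,\tau_M)$ of Lemma 4.1. It is in $\Sigma_2^P$, since one can guess $M$ and check its minimality in co-NP.

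*If.* Apply Lemma 3.2 with $V=\mathcal T$ and with $W$ the set of triples $(B,\tau,\tau)$. The resulting query holds on $A$ if some cover $A\to B$ fails some $\tau$ with $(B,\tau)\in\mathcal T$. By (2), this implies $A\in Q$. If $A\in Q$, then by (1) and (2) an isomorphism is such a cover. □

COROLLARY 4.3. *A query expressed by a positive program of width at most $k$ is in $\Sigma_2^P$ and, for some $c$, lifts along all $(k,c)$-Ramsey covers. In particular, it lifts along retractions.*

PROOF. Membership in $\Sigma_2^P$ is standard. If $B\in Q$ and $A\notin Q$, the test of Lemma 4.1 shows that no cover $A\to B$ is $(k,c)$-Ramsey. □

EXAMPLE 4.4. Every $\Sigma_2^P$ query that lifts along all covers is expressible, by taking the empty test. Hamiltonian Path is not expressible: adding an isolated node destroys the path, and the enlarged graph retracts onto the original one.

REMARK 4.5. With built-in inequality, all $\Sigma_2^P$ queries become expressible. This is a variant of the theorem of Eiter et al. [1997], and Lemma 3.2 recovers it. Treat $\neq$ as an input predicate and let $k$ be the maximal arity. Let $V$ require that $\neq$ is irreflexive in $B$ and that the $\sigma$-part of $B$ is in $Q$. This forces $h$ to be bijective. Let $W$ contain, for each $X$, the test consisting of all patterns not on $X$. Failing all these tests means that every $X$ of size at most $k$ has a section, so $h$ is an isomorphism.

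### 4.2 When Closure Suffices

Theorem 4.2 asks for one test that serves all no-instances over $B$. Lifting along Ramsey covers only provides a test for each of them separately. Whether the two conditions agree turns out to depend on the following hypothesis.

(H) There are sets $V_0,S_0\in$ co-NP and a polynomial $p$ such that, for each $m$, some $w$ with $|w|\le p(m)$ has $(1^m,w)\in V_0$. Moreover, for every such $w$ and every 3CNF $\varphi$ with $m$ clauses, $\varphi$ is satisfiable if and only if $(\varphi,w)\in S_0$.

Here a 3CNF is a list of clauses with one to three literals. We need one more lemma.

LEMMA 4.6. *Let all input predicates have arity at most 2, and let $c_0=3^{216}$. Every $(6,c_0)$-Ramsey cover $h:A\to B$ with $|A|\le|B|^2$ is a retraction.*

PROOF. Order $B^2$ linearly and fix an injection $\nu:A\to B^2$. Color a section $s$ on $X$ by the table which records, for $b\in X$ and $u\in X^2$, whether $\nu(s(b))$ is below, equal to or above $u$. Take $\psi$ and the sections $s_X$ from (R). The comparison of $\nu(s_X(b))$ with $u=(u_1,u_2)$ is recorded in $\psi(\{b,u_1,u_2\})$. So it is the same for all $X$ containing these elements; call it $r(b,u)$.

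For each $b$ there is $u_b$ such that $r(b,u_b)$ is "equal". Otherwise $r(b,\cdot)$ is "above" at the first pair and "below" at the last. It then switches from "above" to "below" at consecutive pairs $u,u'$. The section chosen for $b$ and the entries of $u,u'$ would give a value strictly between them, which is impossible.

Put $s(b)=\nu^{-1}(u_b)$. Given $b$ and $b'$, let $X$ consist of them and the entries of $u_b,u_{b'}$. Then $|X|\le6$, and $s_X$ agrees with $s$ on $b$ and $b'$. Thus $s$ is a section on $B$. □

For the next proof, and again in Section 5, take binary predicates $edge$, $next$ and unary predicates $start$, $end$. Let $m(A)$ be the least number of nodes on a $next$-walk from $start$ to $end$, or $\infty$ if there is none. Let $K_m$ be the loop-free complete graph on $m$ vertices, over $edge$. Let $B_m$ be the disjoint union of $K_m$ and a directed $next$-path with $m$ nodes from $start$ to $end$.

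THEOREM 4.7. *Hypothesis (H) is equivalent to the following statement: over every schema, each $\Sigma_2^P$ query that lifts along all $(k,c)$-Ramsey covers, for some $k$ and $c$, is expressible. Moreover, (H) holds if* NP = co-NP*, and (H) implies $\Sigma_2^P=\Pi_2^P$.*

PROOF. *(H) implies the statement.* Let $Q$, $k$, $c$ be given. Whether $B$ passes $\tau$ reduces to the satisfiability of a 3CNF $\varphi_{B,\tau}$. By repeating clauses, we let its number $m$ of clauses depend only on $|B|$. Apply Lemma 3.2 with

$$V=\{(B,w): B\in Q,\ |w|\le p(m),\ (1^m,w)\in V_0\},\qquad W=\{(B,w,\tau):(\varphi_{B,\tau},w)\notin S_0\}.$$

For $(B,w)\in V$, the set $W$ lists exactly the tests that $B$ fails. So the resulting query says that $A$ has a Ramsey cover onto a member of $Q$. This is equivalent to $A\in Q$.

*The statement implies (H).* Define the NP query

$$Q_0=\{A:\ m(A)<\infty,\ \text{and}\ K_{m(A)}\to A\ \text{or}\ |A|>m(A)^2\}.$$

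We show that $Q_0$ lifts along every $(6,c_0)$-Ramsey cover $h:A\to B$. Let $B\in Q_0$, and let $b_1,\dots,b_m$ be a shortest walk from $start$ to $end$. Its nodes are distinct.

Color a section on $\{b_i\}$ green if its value is the last node of an $i$-node walk from $start$. Color all other sections red, and apply (R). All sections on $\{b_1\}$ are green, so $\psi(\{b_1\})$ is green. If $\psi(\{b_i\})$ is green, the section chosen for $\{b_i,b_{i+1}\}$ shows that $\psi(\{b_{i+1}\})$ is green. The section chosen for $\{b_m\}$ then gives $m(A)\le m$. Since $h$ is a homomorphism, $m(A)=m$.

If $|A|>m^2$, then $A\in Q_0$. Otherwise $|B|\le|A|\le m^2\le|B|^2$. Then $K_m\to B$, and $B\to A$ by Lemma 4.6, so again $A\in Q_0$.

Hence $Q_0$ is expressible. Take $\mathcal T$ from Theorem 4.2, and write $(B,\tau)\in\mathcal T$ as $\exists y\forall z\,D(B,\tau,y,z)$. Let $V_0$ accept $(1^m,(\tau,y))$ if $\forall z\,D(B_m,\tau,y,z)$. Such a pair $(\tau,y)$ exists because $B_m\in Q_0$.

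Let $\varphi$ have $m\ge4$ clauses; shorter formulas are decided directly. Form the graph of Karp [1972], whose vertices are the literal occurrences and whose edges join non-complementary literals in different clauses. Add the path of $B_m$ to obtain $A_\varphi$. Sending each occurrence to its clause gives a cover $h_\varphi:A_\varphi\to B_m$, and $|A_\varphi|\le4m\le m^2$.

If $\varphi$ is unsatisfiable, then $A_\varphi\notin Q_0$, so $h_\varphi$ passes $\tau$. If $\varphi$ is satisfiable, then $h_\varphi$ is a retraction, so it fails $\tau$ as $B_m$ does. Let $S_0$ accept $(\varphi,(\tau,y))$ if $h_\varphi$ fails $\tau$. This is a co-NP condition, and (H) follows.

*The two implications.* If NP = co-NP, then (H) holds with empty $w$. Now assume (H), and consider $\forall x\exists y\,\varphi(x,y)$ with $\varphi$ a 3CNF. Let $\varphi_x$ be $\varphi$ with unit clauses fixing $x$; its number $m$ of clauses does not depend on $x$. The formula is true if and only if some $w$ with $|w|\le p(m)$ and $(1^m,w)\in V_0$ has $(\varphi_x,w)\in S_0$ for all $x$. This is a $\Sigma_2^P$ condition. □

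## 5. LOWER BOUNDS

### 5.1 Locally Tree-Like Ramsey Covers

To apply Corollary 4.3 we need Ramsey covers that are far from being retractions. We obtain them by the partite construction of Nešetřil and Rödl [1989]. Iterating that construction to gain local tree-likeness is an idea from structural Ramsey theory [Hubička and Nešetřil 2019; Hubička and Konečný 2025]. We prove the version we need from the theorem of Hales and Jewett [1963].

A *line* in $\Sigma^N$ is given by a nonempty set of moving coordinates and a fixed letter at each other coordinate. Its words are obtained by putting one common letter at all moving coordinates. The theorem states that, for finite $\Sigma$ and $c$, there is $N$ such that every $c$-coloring of $\Sigma^N$ is constant on some line.

Fix $B$, $k$ and $c$. A *complex* consists of a finite vertex set, a family of *faces*, and a labeling $\lambda$ of the vertices by elements of $B$. Faces are sets of at most $k$ vertices on which $\lambda$ is injective. Singletons and subsets of faces are faces. A *morphism* preserves labels and maps faces to faces. A *simplex* is a complex whose vertex set is a face.

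A complex is *thin* if the graph of its two-element faces has treewidth less than $k$. It is *tame* if it has a morphism to a thin complex. It is *$g$-tame* if all its induced subcomplexes on at most $g$ vertices are tame.

Gluing two tame complexes along a common face gives a tame complex. To see this, identify the two images of that face in the thin complexes according to their labels. This is a clique-sum, so the treewidth stays below $k$.

A complex is *rich* if, for every $c$-coloring $\chi$ of its faces, there is a coloring $\psi$ of the subsets of $B$ of size at most $k$ with the following property. Each such subset equals $\lambda(F)$ for a face $F$ with $\chi(G)=\psi(\lambda(G))$ for all $G\subseteq F$.

LEMMA 5.1. *If there is a rich $g$-tame complex, then there is a rich $(g+1)$-tame complex.*

PROOF. Let $K$ be rich and $g$-tame, with nonempty faces $S_1,\dots,S_r$.

*Construction.* We build complexes $L_0,\dots,L_r$, each with a morphism $p$ to $K$. The complex $L_0$ is a disjoint union of simplices, one mapped onto each $S_i$.

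Given $L=L_{i-1}$, put $S=S_i$, and let $\Sigma$ be the set of faces of $L$ mapped onto $S$. It is nonempty, since $L$ will contain a copy of $L_0$. For $F\in\Sigma$ and $x\in S$, let $F(x)$ be the vertex of $F$ over $x$. Take $N$ from the Hales–Jewett theorem.

Define a complex $Z$ whose vertices over $x\in S$ are the $N$-tuples of vertices of $L$ over $x$. A set of vertices is a face if $p$ is injective on it and each of its coordinate projections is a face of $L$. The faces of $Z$ mapped onto $S$ correspond to the words in $\Sigma^N$.

For a line $\ell$ and a vertex $v$ of $L$ over $x\in S$, let $e_\ell(v)$ have entry $v$ at the moving coordinates, and entry $F(x)$ at a coordinate with fixed letter $F$. The map $e_\ell$ preserves faces. Inspecting a moving coordinate shows that it embeds $L[p^{-1}(S)]$ as an induced subcomplex of $Z$.

To obtain $L_i$, attach to $Z$ one copy $L^\ell$ of $L$ for each line $\ell$, along $e_\ell$. The vertices of $L^\ell$ outside $Z$ are *private* to that copy. The faces of $L_i$ are those of $Z$ and of the copies. Each copy is an induced subcomplex, and it contains every face that has one of its private vertices.

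*Richness.* A coloring of the faces of $L_i$ colors $\Sigma^N$. For a monochromatic line $\ell$, all faces of $L^\ell$ mapped onto $S_i$ have the same color. Descending from $i=r$ to $i=1$, we find in any colored $L_r$ a copy of $L_0$ in which the color of a face depends only on its image in $K$. This colors the faces of $K$. Richness of $K$ supplies $\psi$ and suitable faces $F$, and the simplices over these faces in the copy of $L_0$ show that $L_r$ is rich.

*Tameness.* Any complex with a morphism onto at most $g$ vertices of $K$ is tame. We show by induction that each $L_i$ is $(g+1)$-tame. The complex $L_0$ is thin.

Let $U$ be a set of at most $g+1$ vertices of $L_i$, where $i\ge1$. If $|p(U)|\le g$, we are done. If $U$ lies in one copy $L^\ell$, the induction hypothesis applies. So assume that $p$ is injective on $U$ and that $U$ lies in no single copy.

Let $U_Z$ be the part of $U$ in $Z$, which $p$ maps injectively into $S_i$. Let $Y$ be $L_i[U]$ with all subsets of $U_Z$ added as faces. Then $p$ is still a morphism from $Y$ to $K$, so all proper induced subcomplexes of $Y$ are tame. It suffices to prove that $Y$ is tame. There are three cases.

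- If $U$ has no private vertices, then $Y$ is a simplex.
- If $U$ has private vertices of several copies, then $Y$ is glued along the face $U_Z$ from proper induced subcomplexes, one for each of these copies.
- If $U$ has private vertices of just one copy, let $U'\neq U$ be its part in that copy. Then $Y$ is glued from $Y[U']$ and the simplex on $U_Z$, along $U'\cap U_Z$.

In each case $Y$ is tame. □

THEOREM 5.2. *For every database $B$ and all $k,c,g\ge1$, there is a $(k,c)$-Ramsey cover $A\to B$ with the following property. For each nonempty set $U$ of at most $g$ elements of $A$, there is a database $T$ of treewidth less than $k$ with $A[U]\to T\to B$.*

PROOF. The subsets of $B$ of size at most $k$, with the identity labeling, form a rich 1-tame complex. Lemma 5.1 yields a rich $g$-tame complex.

Turn any complex into a database by letting $R(\bar v)$ hold when the entries of $\bar v$ form a face and $R(\lambda(\bar v))$ holds in $B$. Morphisms and the labeling become homomorphisms, and thin complexes become databases of treewidth less than $k$. Each face gives a section of $\lambda$. So richness implies that $\lambda$ is surjective and satisfies (R). □

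If $B$ is a loop-free undirected graph, then so is $A$. If also $g>k$, then $A$ contains no $K_{k+1}$, because a loop-free graph of treewidth less than $k$ contains none.

### 5.2 Inexpressible Queries

Let CLIQUE consist of the databases $A$ with $m(A)<\infty$ and $K_{m(A)}\to A$. This is the clique problem with the required size given by a path. It is in NP and is preserved under homomorphisms. By Remark 4.5 it can be expressed with inequality.

THEOREM 5.3. *No positive program expresses* CLIQUE.

PROOF. Suppose that a program of width at most $k$ does, and take $c$ from Corollary 4.3. Apply Theorem 5.2 to $B_{k+1}$ with $g=k+1$. The resulting $A$ belongs to CLIQUE, and $m(A)\ge k+1$ because $A\to B_{k+1}$. Hence $K_{k+1}\to T\to B_{k+1}$ for some $T$ of treewidth less than $k$. The second map shows that $T$ is loop-free, so $T$ contains a clique on $k+1$ vertices. This is impossible. □

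Retractions do not account for all limitations even in polynomial time.

THEOREM 5.4. *Some polynomial-time query over one binary predicate lifts along all retractions and is not expressible.*

PROOF. For $m\ge4$ and $t\ge2$, let $J_{m,t}$ be the graph obtained by joining every vertex of $K_{m-3}$ to every vertex of a cycle of length $2t+1$. It is connected and contains $K_{m-1}$. Its chromatic number is $m$ and drops when any vertex is deleted, so all its endomorphisms are surjective.

Let $\mathcal N$ consist of the disjoint unions $J_{m,t}\sqcup G$, where $G$ is a possibly empty loop-free undirected graph with no $K_{m-1}$ and at most $\log_2t$ vertices. Let $Q$ be the complement of $\mathcal N$. The largest component determines $m$ and $t$, and $G$ can be searched exhaustively. So $Q$ is decidable in polynomial time.

An endomorphism of $J_{m,t}\sqcup G$ maps $J_{m,t}$ into itself, hence onto itself. Every retract is therefore isomorphic to $J_{m,t}$ together with an induced subgraph of $G$, and lies in $\mathcal N$. Thus $Q$ lifts along retractions.

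Given $k$ and $c$, put $m=k+3$. Theorem 5.2 gives a $(k,c)$-Ramsey cover $G\to K_m$ with no $K_{k+1}$ in $G$. Put $t=2^{|G|}$, and extend the cover to $J_{m,t}\sqcup G$ by a proper $m$-coloring of $J_{m,t}$. Condition (R) still holds. But $K_m\in Q$ and $J_{m,t}\sqcup G\notin Q$, so Corollary 4.3 shows that $Q$ is not expressible. □

### 5.3 The Size of the Instantiation

The experiments of Leone et al. [2006] show how strongly performance depends on the number of ground rules. A standard remedy splits large rules along a tree decomposition [Bichler et al. 2016]. For a Boolean conjunctive query whose core has treewidth $w$, it gives a datalog program with $w+1$ variables per rule, and so with $O(n^{w+1})$ ground rules on $n$ elements. Disjunction, recursion and auxiliary predicates of any arity cannot improve this exponent.

THEOREM 5.5. *Let a positive program $\mathcal P$ express a Boolean conjunctive query whose core has treewidth $w\ge1$. For every $t\ge1$ there is a database with $O(t)$ elements, and an answer set over it, in which at least $t^{w+1}$ ground rules of $\mathcal P$ are applicable.*

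PROOF. Suppose that $\mathcal P$ has width at most $w$. Let $C$ be the canonical database of the query, and apply Corollary 4.3 and Theorem 5.2 with $k=w$ and $g=|C|$. The covering database satisfies the query, so $C\to T\to C$ for some $T$ of treewidth less than $w$. The core of $C$ is then isomorphic to a substructure of $T$, a contradiction.

So some ground rule $\rho$ with at least $w+1$ distinct constants is applicable in an answer set $M$ over some database $B$. Let $A$ have universe $B\times[t]$ and all facts whose projection $h$ holds in $B$. Take an answer set $N\subseteq M^h$.

Every choice of second coordinates defines a section $s$ on $B$. The atoms $a$ with $s(a)\in N$ form a model of $\mathcal P\cup B$ inside $M$, which must equal $M$. Hence $s(\rho)$ is applicable in $N$. There are at least $t^{w+1}$ such ground rules. □

The theorem concerns the instances of a non-ground positive program. It does not restrict methods that generate a different ground program directly, such as that of Besin et al. [2022].

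When a problem is encoded by the existence of an answer set, the method also tolerates built-ins and negated input atoms.

THEOREM 5.6. *Let $a,b\ge2$. Let $\mathcal P$ be a constant-free program that may use $=$, $\neq$ and $<$, and that applies negation only to input atoms. Suppose that, over every ordered undirected graph, $\mathcal P$ has an answer set exactly when the edges can be colored with no red $K_a$ and no blue $K_b$. Then some rule of $\mathcal P$ has at least $\max(a,b)$ variables.*

PROOF. Suppose that every rule has at most $k=\max(a,b)-1$ variables. By Ramsey's theorem, some complete graph $B$ has no such edge coloring. Choose $c$ as in Lemma 4.1, and take a $(k,c)$-Ramsey cover $h:A\to B$ with no $K_{k+1}$ in $A$. One color suffices for all edges of $A$.

Order $B$, and order $A$ so that $h$ is monotone. Then $\mathcal P\cup A$ has an answer set $N$. Sections preserve input facts, their negations, and all three built-ins. Color the sections according to $N$ as in Lemma 4.1(b), apply (R), and let $N'$ consist of $B$ and the atoms coded by $\psi$.

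A ground rule over $B$ with constant set $X$ has the same truth value in $N'$ as its image under $s_X$ has in $N$. So $N'$ is a model. Once input literals and built-ins are evaluated, the ground program is positive, and a minimal model inside $N'$ is an answer set. This contradicts the choice of $B$. □

The Ramsey programs of Leone et al. [2006, Section 3.3.4] use exactly $\max(a,b)$ variables.

### 5.4 Head Cycles

Call a positive program *head-cycle free* (HCF) if, over every database, no cycle of its ground dependency graph passes through two distinct atoms of one rule head. We use the following result of Ben-Eliyahu and Dechter [1994]. Every derived atom in an answer set $M$ of an HCF program has a finite proof tree in which each rule has its body in $M$ and exactly one head atom in $M$, namely the atom it proves.

THEOREM 5.7. *Unsolvability of systems of equations $x+y+z=0$ and $x+y+z=1$ modulo 2, given by two ternary predicates, is expressed by a positive program but by no positive HCF program.*

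PROOF. *Expressibility.* Apply Lemma 3.1 without guessed predicates or constraints. The program $\mathcal C$ assigns a value to each variable by a disjunctive rule, and derives $good$ from any violated equation.

*Inexpressibility.* Suppose that a positive HCF program with at most $k$ variables per rule expresses the query. By Feder and Vardi [1998], there is an unsolvable system $B$ such that every system $T$ of treewidth less than $k$ with $T\to B$ is solvable. Take an answer set $M\ni q$ over $B$ and a proof tree for $q$.

Give each node its own copy of the constants of its rule. Identify the copies in a child and its parent for the constants of the atom that the child proves. The copied input atoms form a database $T$; add an isolated element if there are no constants. The tree shows that $T$ has treewidth less than $k$, and forgetting copies is a homomorphism $h:T\to B$.

Let $N\subseteq M^h$ be an answer set over $T$. Each copied rule has only one head atom in $M^h$. By induction along the tree, that atom lies in $N$. Thus $q\in N$, although $T$ is solvable. □

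## 6. CONCLUSION

We have characterized the Boolean queries that constant-free positive disjunctive programs express under brave reasoning. Table I compares them with neighboring classes.

| Class of queries | Relation to the expressible queries |
|---|---|
| expressed by positive HCF programs | strictly smaller, already within P |
| in $\Sigma_2^P$, with tests as in Theorem 4.2 | equal |
| in $\Sigma_2^P$, lifting along $(k,c)$-Ramsey covers for some $k,c$ | contains them; equal if and only if (H) holds |
| in $\Sigma_2^P$, lifting along retractions | strictly larger, already within P |

Table I. The Expressive Power of Positive Programs under Brave Reasoning

The unconditional characterization contains a uniformity requirement and is not a pure closure property. By Theorem 4.7, closure under Ramsey covers cannot replace it unless the Polynomial Hierarchy collapses. The same theorem shows how far the method of Section 5 reaches: proving that any $\Sigma_2^P$ query with this closure property is inexpressible would separate NP from co-NP.

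One question remains open. The query of Theorem 5.3 is preserved under homomorphisms, and that of Theorem 5.4 is in P. We do not know an inexpressible query with both properties.
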